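# CONFIDENCE INTERVALS WITH ZERO COVERAGE ERROR FOR POINTWISE CURVE ESTIMATION UNDER A KNOWN ERROR LAW

Claude

*Autonomous unpublished manuscript*

We consider equispaced regression with i.i.d. centered errors whose law is known and has finite variance and an integrable characteristic function. We ask whether a possibly randomized confidence interval for $f(x_0)$ can have exactly its nominal coverage at every $f$ in a Hölder ball of regularity $s$. We characterize the error laws for which this is compatible with a length tending to zero. For a class of piecewise smooth error densities with singularity index $\kappa\ge2$, the optimal expected length has order $n^{-s/(\kappa s+1)}$. Laplace errors have $\kappa=3$. For this class, zero coverage error and the same length are attained without knowing $s$, under a self-similarity condition with known constants and bounded gaps.

*Key words and phrases.* Adaptive estimation, confidence interval, coverage accuracy, quasi-analyticity, similar test.

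## 1. Introduction

The quality of a confidence interval for a curve is measured by its length and by its coverage error, the distance between its true and nominal coverage probabilities. Undersmoothing and Edgeworth corrections reduce the coverage error at the expense of length [Hall (1992), Neumann (1995)].

Picard and Tribouley (2000) made this approach adaptive, under a self-similarity assumption on the wavelet coefficients near $x_0$. Their regression interval of order $m$ is built from the first $m$ moments of the errors. Up to a loss governed by that assumption, its length is $n^{-s/(m+2s)}$ and its coverage error is at most $n^{-s(m-1)/(m+2s)}$. As $m$ grows, the error bound approaches $n^{-s}$ and the length almost stops shrinking.

In this paper we ask whether knowing the whole error law allows the coverage error to be removed altogether. We allow randomization, and call an interval *exact* if its coverage equals the nominal level for every function in the class. For centered errors with finite variance and integrable characteristic function $\chi$, we address three points.

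*Existence.* We give a necessary and sufficient condition on the errors for exact intervals to shrink over all Hölder balls. When $|\chi|$ is nonincreasing on $[0,\infty)$, it reads $\int_1^\infty \xi^{-2}\log|\chi(\xi)|\,d\xi>-\infty$. Bounded errors always qualify. Gaussian errors do not.

*Length.* For piecewise smooth densities satisfying Condition $P(\kappa)$ below, the optimal length is $n^{-s/(\kappa s+1)}$. If $|\chi|$ decays like $\exp(-|\xi|^\theta)$ with $0<\theta<1$, it is $(\log n)^{-(1-\theta)/\theta}$. So the smoothness of the noise matters as it does in deconvolution, although the curve is observed directly.

*Adaptation.* Under $P(\kappa)$ and self-similarity with known constants, the coverage can remain exact when $s$ is estimated, even though the estimate may be badly wrong with positive probability.

Earlier lower bounds on coverage error concern nonzero errors. See Hall and Jing (1995) and, for Wald-type local polynomial intervals with an unknown error law, Calonico, Cattaneo and Farrell (2022). The theory of optimal length asks only for coverage at least nominal [Donoho (1994), Low (1997), Armstrong and Kolesár (2018)]. So does the work on rate-optimal bands under self-similarity by Bull (2012) and Armstrong (2021), which follows Giné and Nickl (2010).

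Exact intervals correspond to similar tests. That analyticity restricts such tests is classical [Linnik (1968)], and Mattner (1992) treats the related completeness problem for location families. The closest work is that of Zhang, Ramdas and Wang (2024). For a finite null, they show that a nontrivial exact $p$-value exists if and only if the alternative lies outside the linear span of the null, and they treat infinite nulls through the closed span. We make this principle quantitative for a growing number of unknown means. To our knowledge, the resulting characterization, rates and adaptive procedure are new.

Section 2 describes the model and Section 3 the intervals. Section 4 lists the assumptions and their consequences. The theorems are stated in Section 5 and proved in Section 6. Two appendices contain the analysis of the error density.

## 2. Model

We observe
$$X_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n,$$
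where $|f|\le M$ on $[0,1]$ and $M$ is known. Throughout, the $\varepsilon_i$ are i.i.d. with a known law, mean zero, finite variance and characteristic function $\chi\in L^1$. They therefore have a bounded continuous density $p$. We put $p_v=p(\cdot-v)$ and, for bounded measurable $g$,
$$Tg(v)=Eg(v+\varepsilon_1)=\int g\,p_v .$$
The function $Tg$ is continuous.

Fix $x_0\in(0,1)$, a level $\alpha\in(1/2,1)$ and an integer $N\ge1$. A confidence interval $I$ may depend on the data and on an independent uniform variable, and may be empty. Its length is $|I|$. It is *exact over* a class $\mathcal F$ if
$$P_f(f(x_0)\in I)=\alpha\qquad\text{for every } f\in\mathcal F .$$
We divide the data into four subsamples according to $i$ modulo 4. The letters $C$ and $c'$ denote positive constants that may change from line to line.

## 3. Confidence intervals

We first estimate $f$ locally. On fresh data we then compute statistics that are close to 1 if the estimate is good and have mean exactly 0 if it is bad. These statistics may be slightly negative, and this is what cancels the coverage lost to bad estimates.

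**3.1. Estimator.** Let $W=[x,x+h)\subset(0,1)$. Let $\hat Q$ be the least squares polynomial of degree at most $N$ fitted to the points of one subsample in $W$. Replace it by 0 if $\sup_W|\hat Q|>3M$.

**3.2. Validation statistics.** Let $u\ne0$, $0<c\le1/2$ and $\Delta>0$. A function $g$ with $|g|\le1$ is a *$(c,\Delta)$-detector at $u$* if
$$Tg(v)=0\ \text{ for } |v-u|\le c|u|,\qquad Tg(v)\ge\max\{\Delta,\,T(g^2)(v)\}\ \text{ for } |v|\le c|u| .$$
It remains one if $c$ or $\Delta$ is decreased. We shall obtain detectors by scaling. Suppose $Tg=0$ on the first interval and
$$\|g\|_\infty\le B,\qquad Tg\ge1\ \text{ and }\ T(g^2)\le B\ \text{ on the second interval}. \tag{1}$$
Then $g/B$ is a $(c,1/B)$-detector.

Put $\delta=(1-\alpha)/(1+\alpha)$. Given $Z_1,\dots,Z_m\in[-1,1]$, define
$$B_0=\frac1{1+\delta},\qquad B_i=B_{i-1}-\tfrac13B_{i-1}(1-B_{i-1})Z_i,\qquad A=1-(1+\delta)B_m . \tag{2}$$
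Then $B_i\in(0,1)$ and $A\in[-\delta,1]$. This is a bounded variant of the betting martingales discussed by Waudby-Smith and Ramdas (2024).

Choose $u_0\in(0,M]$, put $u_k=u_0(1+c/3)^k$, and let $K$ be the first index with $u_K>5M$. Suppose that $(c,\Delta_k)$-detectors at $\pm u_k$ are available for $0\le k<K$. Cut $W$ into $R=\lceil12N^2/c\rceil$ equal blocks, and choose positive integers $m_k$ with
$$2\sum_{k<K}m_k\le \frac{nh}{4R}-1 . \tag{3}$$

For each block, each sign and each $k$, reserve $m_k$ points of a second subsample in that block. By (3), these sets can be taken disjoint. On each set compute (2) with $Z_i=g(X_i-\hat Q(i/n))$, where $g$ is the corresponding detector. Let $A_k$ be the product of the $2R$ statistics with index $k$, and put
$$\Pi_k=A_kA_{k+1}\cdots A_{K-1}.$$
A product of numbers $a_r\in[-\delta,1]$ lies in $[-\delta,1]$ and satisfies
$$1-\prod a_r\le\sum(1-a_r). \tag{4}$$

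**3.3. Confidence intervals.** Take $W=[x_0,x_0+h)$ and $J_k=[\hat Q(x_0)-u_k,\hat Q(x_0)+u_k)$. Define
$$w=\alpha\,1_{J_0}+\alpha\sum_{k<K}(1-\Pi_k)\,1_{J_{k+1}\setminus J_k}. \tag{5}$$
We draw an interval $I\subset J_K$ such that
$$P(t\in I\mid X_1,\dots,X_n)=w(t)\qquad\text{for all } t. \tag{6}$$

This is possible for any values $A_k\in[-\delta,1]$. Indeed, put $A_{-1}=\Pi_{-1}=0$ and $\Pi_K=1$. Since $\alpha(1-a)\le1-|a|$ on $[-\delta,1]$, the total variation of $w$ is
$$2\alpha\sum_{k=-1}^{K-1}|\Pi_{k+1}|(1-A_k)\le2\sum_{k=-1}^{K-1}(|\Pi_{k+1}|-|\Pi_k|)=2 .$$
Splitting the sets $\{w>y\}$ into their components gives $w=\sum_l\pi_l1_{I_l}$, with finitely many intervals $I_l$ and weights $\pi_l>0$. The sum $\pi=\sum\pi_l$ is half the total variation, so $\alpha\le\pi\le1$.

Select $I_l$ with probability $\pi_l/\pi$. Report all of it with probability $2\pi-1$, and each of its two halves with probability $1-\pi$. This gives (6), and $I$ is never empty.

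## 4. Regularity assumptions and their consequences

**4.1. Functional space.** Let $0<s\le N$ and $l=\lceil s\rceil-1$. The ball $L_s(M)$ consists of the functions on $[0,1]$ with
$$\max_{0\le k\le l}\|f^{(k)}\|_\infty\le M,\qquad |f^{(l)}(x)-f^{(l)}(y)|\le M|x-y|^{s-l}.$$
We study
$$\ell_n(s,M)=\inf_{I\text{ exact over }L_s(M)}\ \sup_{f\in L_s(M)}E_f|I| .$$
We call $f$ an *$s$-interior point* of $\mathcal F$ if $f+L_s(\eta)\subset\mathcal F$ for some $\eta>0$.

**4.2. Assumptions on the errors.**

CONDITION $S$. For every $u\neq0$ there is a bounded measurable $g$ such that $Tg$ vanishes in a neighborhood of $u$ and $Tg(0)\ne0$.

Bounded errors satisfy $S$: take the indicator of a suitable half-line.

CONDITION $P(\kappa)$.

1. The set $\{p>0\}$ is an interval. The density is $C^\infty$ outside a finite nonempty set $\mathcal A$, which consists of the finite endpoints of this interval and possibly some interior points.
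2. For each $a\in\mathcal A$ there are $\gamma=\gamma_a>0$ and $C^\infty$ functions $q_0,q_+,q_-$ such that, for small $|x|$,
$$p(a+x)=q_0(x)+x_+^\gamma q_+(x)+x_-^\gamma q_-(x), \tag{7}$$
and $q_+(0)x_+^\gamma+q_-(0)x_-^\gamma$ is not a polynomial. Here $x_\pm=\max(\pm x,0)$.
3. At an endpoint, $q_0=0$, and we set $\kappa_a=\gamma_a+1$. At an interior point, we set $\kappa_a=2\gamma_a+1$ and require that it is not an even integer. Moreover $\kappa=\min_a\kappa_a\ge2$.
4. For some $r,x_1>0$ and every $k$,
$$\int_{|x|>x_1,\ p(x)>0}\ \sup_{|y-x|\le r}|p^{(k)}(y)|^2\,\frac{dx}{p(x)}<\infty .$$

The following laws satisfy $P(\kappa)$ after centering.

| Law | $\kappa$ |
|---|---|
| Laplace, alone or mixed with a Gaussian | $3$ |
| Gamma with shape $k\ge2$ | $k$ |
| Beta$(k,l)$ with $k,l\ge2$ | $\min(k,l)$ |
| Sum of $k\ge2$ i.i.d. uniform variables | $k$ |
| Two-piece normal with unequal scales | $5$ |

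**4.3. Assumption on the function $f$.** This assumption is used only for adaptation. Let $\psi$ be a bounded wavelet supported in $[-N,N]$ and orthogonal to the polynomials of degree at most $N$. Put $\psi_{jk}=2^{j/2}\psi(2^j\cdot-k)$ and $\beta_{jk}=\int_0^1 f\psi_{jk}$. Fix $\mu>0$, an integer $j_1$ and a nondecreasing sequence $0\le\rho_j=o(j)$. Let
$$\Lambda_j=\{(j',k):\ j-\rho_j\le j'\le j,\ |2^{j'}x_0-k|\le N\}.$$

CONDITION $H_s$. For all $j\ge j_1$, $\ \max_{(j',k)\in\Lambda_j}|\beta_{j'k}|\ge\mu2^{-j(s+1/2)}$.

This is the condition of Picard and Tribouley (2000) for blocks of length one, slightly weakened and indexed by the level instead of the sample size. We write $\mathcal H_s$ for the set of $f\in L_s(M)$ that satisfy it.

**4.4. Properties of the error density.** Detectors drive the upper bounds. For the lower bounds, let $\mathcal V(u)$ be the intersection over $b>0$ of the closed linear spans in $L^1$ of $\{p_v:|v-u|<b\}$. Put
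$$D(q)=\int\min\Big\{|q-p|,\frac{(q-p)^2}{p}\Big\},\qquad \Gamma(u)=\inf\Big\{D(q):q\in\mathcal V(u),\ \int q=1\Big\},$$
where the integrand is $|q|$ on $\{p=0\}$. The function $q$ may take negative values.

If $p$ has $d$ weak derivatives in $L^1$, its difference quotients converge to them in $L^1$. Hence
$$q_{u,d}(x)=\sum_{k=0}^d\frac{u^k}{k!}\,p^{(k)}(x-u) \tag{8}$$
belongs to $\mathcal V(u)$ and has integral 1.

PROPERTY 1. *If Condition $S$ fails at $u$, then $\Gamma(u)=0$. If $S$ holds and $u_0>0$, there are $c,\Delta>0$ such that a $(c,\Delta)$-detector exists at every $u$ with $u_0\le|u|\le5M$.*

PROOF. If $S$ fails at $u$, the Hahn–Banach theorem gives $p\in\mathcal V(u)$.

Suppose $S$ holds. By scaling and continuity, each $u'\ne0$ has a bounded $g$ and a number $b>0$ such that $Tg=0$ on $[u'-2b,u'+2b]$ and $Tg\ge1$ on $[-b,b]$. Cover $\{u_0\le|u|\le5M\}$ by finitely many of the intervals $(u'-b,u'+b)$. Choose $c$ so that $5Mc$ is below each of these values of $b$, and apply (1). □

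PROPERTY 2. *Under $P(\kappa)$, we have $\Gamma(u)\le C|u|^\kappa$ for small $|u|$. Moreover $S$ holds, and there are $c,c_1>0$ such that a $(c,c_1|u|^\kappa)$-detector exists at every $u$ with $0<|u|\le5M$.*

PROPERTY 3. (a) *Let $|\chi|$ be nonincreasing on $[0,\infty)$. If*
$$\int_1^\infty\frac{\log|\chi(\xi)|}{\xi^2}\,d\xi>-\infty, \tag{9}$$
*then $S$ holds. Otherwise $S$ fails at every $u\ne0$.*

(b) *Suppose that, for some $0<\theta<1$ and all $\xi$,*
$$c'e^{-C|\xi|^\theta}\le|\chi(\xi)|\le Ce^{-c'|\xi|^\theta}. \tag{10}$$
*Then $\Gamma(u)\le(C|u|k^{(1-\theta)/\theta})^k$ for all integers $k\ge1$. A $(1/8,\exp(-C|u|^{-\theta/(1-\theta)}))$-detector exists at every $u$ with $0<|u|\le5M$.*

Properties 2 and 3 are proved in Appendices A and B.

## 5. Main results

The assumptions of Section 2 are in force, and $0<s\le N$.

THEOREM 1. (i) *We have $\ell_n(s,M)\to0$ for every $M>0$ if and only if Condition $S$ holds.*

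(ii) *If $|\chi|$ is nonincreasing on $[0,\infty)$, then $S$ is equivalent to (9). In that case, if (9) fails and $nx_0$ is not an integer, then $\ell_n(s,M)=2\alpha M$.*

The value $2\alpha M$ is attained by ignoring the data and reporting $[-M,M]$ with probability $\alpha$ and the empty set otherwise.

THEOREM 2. *Assume either*

(i) *Condition $P(\kappa)$, and put $r_n=n^{-s/(\kappa s+1)}$; or*

(ii) *condition (10), and put $r_n=(\log n)^{-(1-\theta)/\theta}$.*

*Then, for all large $n$,*
$$c'r_n\le\ell_n(s,M)\le Cr_n .$$
*The lower bound is local. For every $\eta>0$ there are $c',n_0$ such that, for $n\ge n_0$, any interval exact over $f+L_s(\eta)$ satisfies $E_f|I|\ge c'r_n$.*

THEOREM 3. *Assume $P(\kappa)$. Let $s_0\in(0,N)$, $\mu$, $j_1$ and $(\rho_j)$ be known. For all large $n$ there is an interval $I_n$ that is exact over $\bigcup_{s_0\le s\le N}\mathcal H_s$ and satisfies, for every $s\in[s_0,N]$,*
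$$\sup_{f\in\mathcal H_s}E_f|I_n|\le C\,2^{C\rho_{\lfloor\log_2n\rfloor}}\,n^{-s/(\kappa s+1)} .$$

REMARKS. Suppose that $(\rho_j)$ is bounded. Any $f\in L_s(M/2)$ satisfying $H_s$ with $2\mu$ in place of $\mu$ is then $s$-interior to $\mathcal H_s$, because the coefficients of a function in $L_s(\eta)$ are $O(\eta2^{-j(s+1/2)})$ near $x_0$. By Theorem 2, the length in Theorem 3 has optimal order at each such $f$.

If $\rho_j=O(\log j)$, the case emphasized by Picard and Tribouley, the loss is a power of $\log n$. We do not claim that this power is optimal. Some condition like $H_s$ is needed, since the lower bound of Theorem 2 holds even at $f=0$.

When the losses are logarithmic, the exact interval is shorter than their interval of order $m$ as soon as $m>1+(\kappa-2)s$. For Laplace errors and $s<2$, it improves on their third order interval in both length and coverage error. It also uses more: the full error law, the constants in $H_s$, and randomization.

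By Chebyshev's inequality, conservative intervals of length $O(n^{-s/(2s+1)})$ exist for all our error laws. Exactness therefore costs a power of $n$ when $\kappa>2$. For endpoint singularities with $\kappa<2$, which we do not treat, $n^{-s/(\kappa s+1)}$ is the known rate of estimation [see Jirak, Meister and Reiß (2014)]. That rate stops depending on $\kappa$ once the Fisher information is finite. The length of exact intervals does not.

The laws with $\chi(\xi)=\exp\{1-(1+\xi^2)^{\theta/2}\}$, $0<\theta\le2$, all have exponential moments. Exact intervals shrink logarithmically for $\theta<1$. For $\theta\ge1$, which includes the Gaussian law, the data are of no use to them when $x_0$ is not a design point.

Finally, our lower bounds concern zero coverage error only. If every $A_k$ in (5) is replaced by 1, the coverage error is $\alpha P_f(f(x_0)\notin J_0)$, which can be small for much shorter intervals.

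## 6. Proofs of theorems

### 6.1. Preliminaries

**6.1.1. Products of signed densities.**

LEMMA 1. *Let $q_1,\dots,q_n\in L^1$ have integral 1, and suppose $\Sigma=\sum_iD(q_i)\le1$. Then $\|\bigotimes q_i-p^{\otimes n}\|_1\le12\sqrt\Sigma$.*

PROOF. Write $q_i-p=e_i'+e_i''$, where $e_i'=(q_i-p)1\{|q_i-p|\le p\}$. Then $D(q_i)=\int (e_i')^2/p+\int|e_i''|$. Put
$$\nu_i=\int e_i'=-\int e_i'',\qquad a_i=e_i'-\nu_ip,\qquad b_i=e_i''+\nu_ip .$$
We have $q_i=p+a_i+b_i$, with $\int a_i=0$, $\int a_i^2/p\le D(q_i)$ and $\|b_i\|_1\le2D(q_i)$.

Since $\prod_i\int(p+a_i)^2/p\le e^\Sigma$, the Cauchy–Schwarz inequality gives
$$\Big\|\bigotimes(p+a_i)-p^{\otimes n}\Big\|_1\le(e^\Sigma-1)^{1/2}.$$
It also bounds by $e^{\Sigma/2}$ the $L^1$ norm of the product of the $p+a_i$ over any subset of indices. Expanding in the $b_i$, we obtain
$$\Big\|\bigotimes q_i-\bigotimes(p+a_i)\Big\|_1\le e^{\Sigma/2}(e^{2\Sigma}-1).$$
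The two bounds add up to at most $12\sqrt\Sigma$. □

PROPOSITION 1. *Let $I$ be exact over $\mathcal F$, and let $f+\varphi$ be $s$-interior to $\mathcal F$. Then*
$$|P_f(f(x_0)+\varphi(x_0)\in I)-\alpha|\le12\sqrt\Sigma,$$
*where*
$$\Sigma=\sum_{i:\,i/n\ne x_0}\Gamma(\varphi(i/n))+1\{nx_0\in\mathbb Z\}\,\|p_{\varphi(x_0)}-p\|_1 .$$

PROOF. We may assume $\Sigma<1$. Put $z(y)=P(f(x_0)+\varphi(x_0)\in I\mid X=y)-\alpha$.

By adding small smooth bumps, we can move the values of $f+\varphi$ independently at the design points other than $x_0$, while staying in $\mathcal F$ and keeping the value at $x_0$. Exactness therefore gives $b>0$ such that
$$\int z(y)\prod_ip_{v_i}(y_i-f(i/n))\,dy=0$$
whenever $|v_i-\varphi(i/n)|<b$ for all $i$, with $v_i=\varphi(x_0)$ if $i/n=x_0$.

The integral is linear and $L^1$-continuous in each factor. So it still vanishes when each $p_{v_i}$ with $i/n\ne x_0$ is replaced by any $q_i\in\mathcal V(\varphi(i/n))$. Choose the $q_i$ to approach the infimum defining $\Gamma$. Lemma 1 concludes the proof, since $|z|\le1$ and $D(q)\le\|q-p\|_1$. □

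**6.1.2. The validation statistics.**

LEMMA 2. *Let the $Z_i$ in (2) be independent. If $EZ_i=0$ for all $i$, then $EA=0$. If $EZ_i\ge\max(\Delta,EZ_i^2)$ for all $i$, then $E(1-A)\le(2/\delta)e^{-m\Delta/6}$.*

PROOF. In the first case $(B_i)$ is a martingale. In the second, put $O_i=B_i/(1-B_i)$, so that $O_0=1/\delta$. Then
$$\frac{O_i}{O_{i-1}}=1-\frac{Z_i}{3+B_{i-1}Z_i}\le1-\frac{Z_i}3+\frac{Z_i^2}6 .$$
The right side has mean at most $1-\Delta/6$. Hence $EB_m\le EO_m\le\delta^{-1}e^{-m\Delta/6}$. □

PROPOSITION 2. *In the setting of Section 3, let $nh$ exceed a constant depending on $N$. Suppose that a polynomial $Q$ of degree at most $N$ satisfies $|f-Q|\le b\le cu_0/3$ on $W$. Put*
$$Y=\sup_W|\hat Q-Q|,\qquad \tau_k=\frac{4R}\delta\sum_{l=k}^{K-1}e^{-m_l\Delta_l/6}.$$

(a) *We have $Y\le5M$ and $Y\le Cb+Y'$, where $E(Y')^2\le C/(nh)$.*

(b) *On $\{Y\ge u_k\}$, $E(\Pi_k\mid\hat Q)=0$.*

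(c) *On $\{Y\le2cu_k/3\}$, $E(1-\Pi_k\mid\hat Q)\le\tau_k$.*

(d) *If $W=[x_0,x_0+h)$ and $Q(x_0)=f(x_0)$, then $P_f(f(x_0)\in I)=\alpha$ and*
$$E_f|I|\le2u_0+\frac{12}c\,EY+\sum_{k<K}u_k\tau_k . \tag{11}$$

PROOF. We use Markov's inequality $\sup_W|P'|\le2N^2h^{-1}\sup_W|P|$ for polynomials of degree at most $N$.

(a) For $nh$ large, this inequality bounds $\sup_W|P|$ by a constant times the root mean square of $P$ over the fitting points. Least squares is an orthogonal projection, so the stated bound with $Y'$ holds before truncation. Since $|Q|\le2M$, truncation at most doubles the error, and it ensures $Y\le5M$.

(b) Choose $l$ with $u_l\le Y<u_{l+1}$, so that $k\le l<K$. At some point of the closure of some block, $Q-\hat Q=\pm Y$. On that block,
$$|f-\hat Q\mp u_l|\le b+\frac{2N^2Y}R+(Y-u_l)\le cu_l,$$
because each of the three terms is at most $cu_l/3$. The variables $Z_i$ for this block, this sign and the index $l$ thus have conditional mean zero. By Lemma 2, so does one factor of $\Pi_k$. The factors are conditionally independent, which gives (b).

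(c) Here $|f-\hat Q|\le cu_l$ on $W$ for every $l\ge k$. Apply Lemma 2 and (4).

(d) We always have $f(x_0)\in J_K$. If $f(x_0)\in J_0$, then $w(f(x_0))=\alpha$. If $f(x_0)\in J_{k+1}\setminus J_k$, then $Y\ge u_k$, and (b) gives $E(w(f(x_0))\mid\hat Q)=\alpha$. By (6), the coverage is $\alpha$.

Next, by (6) and (c),
$$E_f|I|=E\int w\le2u_0+2\sum_{k<K}(u_{k+1}-u_k)\{2P(Y>2cu_k/3)+\tau_k\}.$$
We have $\sum_k(u_{k+1}-u_k)1\{u_k<3Y/(2c)\}\le3Y/c$ and $2(u_{k+1}-u_k)\le u_k$. This proves (11). □

For $f\in L_s(M)$, we take for $Q$ the Taylor polynomial at the left end of $W$, with $b=Mh^s$.

### 6.2. Proof of Theorem 1

Assume $S$. Fix $u_0\in(0,M]$ and take the detectors of Property 1. With $h=n^{-1/4}$ and $m_k=\lceil n^{1/2}\rceil$, condition (3) and the assumptions of Proposition 2 hold for large $n$. Then (11) gives $\limsup\ell_n(s,M)\le2u_0$, and $u_0$ is arbitrary.

Suppose that $S$ fails at $u$. Let $M>|u|$ and $nx_0\notin\mathbb Z$, which holds for infinitely many $n$. Proposition 1, with $f=0$ and $\varphi\equiv u$, shows that every exact interval has $P_0(u\in I)=\alpha$. Since also $P_0(0\in I)=\alpha$, we get $E_0|I|\ge(2\alpha-1)|u|$. This proves (i).

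The equivalence in (ii) is Property 3(a). If (9) fails, the preceding argument gives $P_0(u\in I)=\alpha$ for all $|u|<M$. The identity $E|I|=\int P(t\in I)\,dt$ of Pratt (1961) then gives $E_0|I|\ge2\alpha M$. □

### 6.3. Proof of Theorem 2

Fix a smooth function $G_1$ with values in $[0,1]$, supported in $[-1,1]$ and equal to 1 on $[-1/2,1/2]$. Write $G_\lambda=G_1(\cdot/\lambda)$.

*Lower bound.* Let $u_0=c_0r_n$ and $h=(C_\eta u_0)^{1/s}$. If $C_\eta$ is large, then for large $n$ the function $\varphi=tG_h(\cdot-x_0)$ lies in $L_s(\eta/2)$ for all $|t|\le u_0$. Proposition 1 applies with
$$\Sigma\le(2nh+1)\sup_{|u|\le u_0}\Gamma(u)+\sup_{|u|\le u_0}\|p_u-p\|_1 .$$

The last term tends to zero. In case (i), Property 2 bounds the first term by $Cc_0^{\kappa+1/s}+o(1)$. In case (ii), Property 3(b) with $k=\lceil2\log n\rceil$ gives $\Gamma(u)\le n^{-2}$ on $[-u_0,u_0]$ if $c_0$ is small.

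In both cases, $12\sqrt\Sigma\le\alpha/2$ for small $c_0$ and large $n$. Therefore
$$E_f|I|\ge\int_{-u_0}^{u_0}P_f(f(x_0)+t\in I)\,dt\ge\alpha u_0 .$$
Taking $f=0$ and $\eta=M$ gives the lower bound on $\ell_n$.

*Upper bound in case* (i). Use the detectors of Property 2, so that $\Delta_k=c_1u_k^\kappa$, and take
$$h=n^{-1/(\kappa s+1)},\qquad u_0=C_1h^s,\qquad m_k=\lceil6(k+1)/\Delta_k\rceil . \tag{12}$$
Since $nh=h^{-\kappa s}$, we have
$$\sum_km_k\le K+Cu_0^{-\kappa}\le Cu_0^{-\kappa}=CC_1^{-\kappa}nh .$$
For a large constant $C_1\ge3M/c$ and large $n$, condition (3) and the assumptions of Proposition 2 hold. So the interval is exact.

Further, $\tau_k\le Ce^{-k}$ and $u_k\le(7/6)^ku_0$, whence $\sum u_k\tau_k\le Cu_0$. Since $\kappa\ge2$, we have $(nh)^{-1/2}\le h^s$, whence $EY\le Ch^s$. Now (11) gives $E_f|I|\le Ch^s=Cr_n$.

We record two facts for later use. The constants, and the threshold for $n$, are uniform over $s\in[s_0,N]$. Also, exactness and the length bound remain valid for $f\in L_{s'}(M)$ with $s\le s'\le N$.

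*Upper bound in case* (ii). Take $u_0=C_1r_n$, with $C_1$ so large that Property 3(b) allows $\Delta_k=n^{-1/4}$. Take $h=n^{-1/4}$ and $m_k=\lceil n^{1/2}\rceil$. Since $K=O(\log\log n)$, Proposition 2 applies for large $n$, and (11) gives $E_f|I|\le2u_0+o(r_n)$. □

### 6.4. Proof of Theorem 3

The estimate of $s$ is computed from a rough estimate of $f$, which is itself validated. All statements below hold for $n$ large, uniformly in $s\in[s_0,N]$ and $f\in\mathcal H_s$.

*A rough estimate.* Put $s_1=\min(s_0,1)$, $\lambda=n^{-s_1/(8\kappa)}$ and $h_0=n^{-1/8}$. Cover a fixed compact neighborhood $\mathcal N\subset(0,1)$ of $x_0$ by at most $1/h_0$ disjoint windows of length $h_0$.

In each window, apply Sections 3.1 and 3.2 to the first two subsamples, with $u_0=\lambda/2$, $m_k=\lceil n^{1/2}\rceil$ and the detectors of Property 2. Here $K=O(\log n)$, so (3) holds. We may take $b=Mh_0^{s_1}=o(\lambda)$, and $m_k\Delta_k\ge c'n^{3/8}$.

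Let $\tilde f$ be the resulting piecewise polynomial. Let $A^*$ be the product of the statistics $\Pi_0$ over all windows, and put $\Omega=\{\sup_{\mathcal N}|f-\tilde f|\le\lambda\}$. Outside $\Omega$, some window has $Y\ge u_0$. By Proposition 2(b) and independence across windows,
$$E(A^*\mid\tilde f)=0\qquad\text{on }\Omega^c. \tag{13}$$

By Proposition 2(a) and Chebyshev's inequality, the probability that $Y>2cu_0/3$ in some window is at most $C/(nh_0^2\lambda^2)\le Cn^{-1/2}$. When this does not happen, $\Omega$ holds. With Proposition 2(c) and (4), we obtain
$$P(\Omega^c)+E(1-A^*)\le Cn^{-1/2}. \tag{14}$$

*Estimating $s$.* Let $j=\lfloor N^{-1}\log_2(1/\lambda)\rfloor$. Then $\lambda\le2^{-jN}$ and $c'\log n\le j\le\log_2n$. The wavelets indexed by $\Lambda_j$ are supported in $\mathcal N$. Define $\tilde s$ by
$$\mu2^{-j(\tilde s+1/2)}=\max_{(j',k)\in\Lambda_j}\Big\{\Big|\int\tilde f\psi_{j'k}\Big|+\lambda\|\psi_{j'k}\|_1\Big\},$$
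and let $\hat s$ be the point of $[s_0,N]$ nearest to $\tilde s$.

On $\Omega$, the right side is at least $\mu2^{-j(s+1/2)}$, by $H_s$. It is at most $C2^{-(j-\rho_j)(s+1/2)}$, because the vanishing moments give $|\beta_{j'k}|\le C2^{-j'(s+1/2)}$, and $\lambda\le2^{-j's}$. Thus
$$0\le s-\hat s\le C(1+\rho_j)/\log n\qquad\text{on }\Omega. \tag{15}$$

*The interval.* Apply Section 3 to the third and fourth subsamples, with the choices (12) for $\hat s$. Write $J_k$, $A_k$ and $\Pi_k$ for the resulting objects. Draw $I_n$ as in Section 3.3, after replacing $A_{K-1}$ by $A^*A_{K-1}\in[-\delta,1]$. This replaces every $\Pi_k$ in (5) by $A^*\Pi_k$.

Condition on the first and third subsamples. Then $A^*$ and $\Pi_k$ are independent. As before, $f(x_0)\in J_K$, and the conditional coverage is $\alpha$ if $f(x_0)\in J_0$.

Suppose that $f(x_0)\in J_{k+1}\setminus J_k$. On $\Omega^c$, the factor $A^*$ has conditional mean zero by (13). On $\Omega$, we have $\hat s\le s$, so $\Pi_k$ has conditional mean zero by Proposition 2(b). In both cases the conditional coverage is $\alpha$. Hence $I_n$ is exact.

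Finally, $|J_K|\le12M$. By (4), (14) and the facts recorded in Section 6.3,
$$E_f|I_n|\le CE\big[n^{-\hat s/(\kappa\hat s+1)}1_\Omega\big]+Cn^{-1/2}.$$
The map $s\mapsto s/(\kappa s+1)$ is 1-Lipschitz and bounded by $1/2$, so (15) completes the proof. □

## APPENDIX A: PROOF OF PROPERTY 2

**A.1. The bound on $\Gamma$.** Let $d=\lfloor\kappa/2\rfloor$, so that $2d\le\kappa<2d+2$. Then $d<\gamma_a+1$ for every $a\in\mathcal A$. At interior points $d<\gamma_a+1/2$, because $\kappa_a$ is not an even integer. By (7), the tail condition and the Cauchy–Schwarz inequality, $p$ has $d$ weak derivatives in $L^1$.

Put $e=p-q_{u,d}$, with $q_{u,d}$ as in (8). Fix a small $r>0$ and let $|u|<r/2$. We bound the integral $D(q_{u,d})$ over three regions.

*Points $a+x$ with $|x|\le2|u|$.* The term $q_0$ in (7) contributes $O(|u|^{d+1})$ to $e$, and nothing at an endpoint. The other terms contribute at most
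$$C|u|^\gamma+C\sum_{k\le d}|u|^k|x-u|^{\gamma-k}.$$
At an endpoint this gives $\int|e|\le C|u|^{\gamma+1}$. At an interior point $p$ is bounded below, and $\int e^2/p\le C(|u|^{2\gamma+1}+|u|^{2d+3})$. Both are $O(|u|^\kappa)$.

*Points $a+x$ with $2|u|<|x|<r$.* Outside the support of $p$, we have $e=0$. Inside, Taylor's formula gives $|e|\le C|u|^{d+1}|x|^{\gamma-d-1}$, with an extra $C|u|^{d+1}$ at an interior point. Also $p\ge c'$ near an interior point, and $p\ge c'|x|^\gamma$ near an endpoint. Hence
$$\int\frac{e^2}p\le C|u|^{2d+2}\Big(1+\int_{2|u|}^ry^{\kappa_a-2d-3}\,dy\Big)\le C|u|^\kappa,$$
where we used $\kappa_a\ge\kappa$ and $\kappa<2d+2$.

*All other points.* Here $e=0$ wherever $p=0$. Elsewhere, Taylor's formula, compactness and the tail condition give $\int e^2/p\le C|u|^{2d+2}$.

Together these give $\Gamma(u)\le C|u|^\kappa$.

**A.2. Local inversion of $T$.** We use the classical parametrix construction. Fix $a\in\mathcal A$. For notation we suppose $a=0$; in general the functions $g$ below are translated by $a$.

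Let $r>0$ be small. Let $\tilde p$ be $p$ times a smooth cut-off that equals 1 on $[-2r,2r]$ and is supported where (7) holds. Put $\tilde\chi(\xi)=\int e^{i\xi x}\tilde p(x)\,dx$. The expansion of Fourier integrals with an algebraic singularity [Erdélyi (1956), Section 2.8] gives, as $\xi\to+\infty$,
$$\xi^{\gamma+1}\tilde\chi(\xi)\to\gamma!\,\{q_+(0)e^{i\pi(\gamma+1)/2}+q_-(0)e^{-i\pi(\gamma+1)/2}\}.$$
The limit vanishes only if $q_-(0)=e^{i\pi\gamma}q_+(0)$, which is the excluded polynomial case. The same expansion applied to $x^k\tilde p$ gives $\tilde\chi^{(k)}(\xi)=O(|\xi|^{-\gamma-1-k})$.

There is therefore a smooth function $\sigma$, equal to $1/\tilde\chi$ for large $|\xi|$, such that
$$\sigma(-\xi)=\overline{\sigma(\xi)},\qquad |\sigma^{(k)}(\xi)|\le C_k(1+|\xi|)^{\gamma+1-k}.$$
Its inverse Fourier transform $\Theta_0$ is a real distribution. Away from 0 it is a smooth function, which satisfies $|\Theta_0(x)|\le C|x|^{-\gamma-2}$ and decreases rapidly at infinity with all its derivatives [Stein (1993), Chapter VI, Section 4].

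Let $\Theta$ be $\Theta_0$ times a smooth cut-off supported in $[-r/2,r/2]$ and equal to 1 near 0. Then $\Theta-\Theta_0$ is a Schwartz function, so $\hat\Theta\tilde\chi=1-\hat\Phi$ for a Schwartz function $\Phi$. If $\varphi$ is smooth and supported in $[-r/2,r/2]$, then $\Theta*\varphi$ is supported in $[-r,r]$. For $|v|\le r$ we may thus replace $p$ by $\tilde p$ in $T(\Theta*\varphi)(v)$, which gives
$$T(\Theta*\varphi)=\varphi-\Phi*\varphi\qquad\text{on }[-r,r]. \tag{16}$$

Choose $r'\le r/4$ with $8r'\|\Phi\|_\infty\le1$. For smooth $G$ supported in $[-r',r']$, consider the equation
$$\varphi=G+G_{2r'}\cdot(\Phi*\varphi).$$
Its right side is a contraction in $L^1$, so it has a solution with $\|\varphi\|_1\le2\|G\|_1$. The function $\varphi-G$ is smooth and supported in $[-2r',2r']$, and each of its derivatives is $O(\|G\|_1)$.

Put $UG=\Theta*\varphi$. By (16),
$$TUG=G\ \text{ on }[-r',r'],\qquad \|UG-\Theta_0*G\|_\infty\le C\|G\|_1 . \tag{17}$$
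In particular, $\|UG\|_\infty\le C\|G\|_{C^k}$ for any integer $k>\gamma+2$. For $\lambda\le r'$ we also get
$$|UG_\lambda(x)|\le C\lambda(\lambda+|x|)^{-\gamma-2}\,1\{|x|\le r\}. \tag{18}$$
Indeed, for $|x|\le2\lambda$ use $\int|\sigma\hat G_\lambda|\le C\lambda^{-\gamma-1}$, and for $|x|>2\lambda$ use the bound on $\Theta_0$.

**A.3. Detectors at small $u$.** Apply A.2 at a point with $\kappa_a=\kappa$. For $0<|u|\le r'/2$, take $\lambda=|u|/2$ and $g=UG_\lambda$. By (17), $Tg(v)=1$ for $|v|\le|u|/4$, and $Tg(v)=0$ for $|v-u|\le|u|/4$. By (18), $\|g\|_\infty\le C|u|^{-\gamma-1}\le C|u|^{-\kappa}$.

Let $|v|\le|u|/4$. At an interior point, (18) and the boundedness of $p$ give $T(g^2)(v)\le C\lambda^{-2\gamma-1}$. At an endpoint, $p(x-v)\le C(\lambda+|x|)^\gamma$ on the support of $g$, so $T(g^2)(v)\le C\lambda^{-\gamma-1}$. In both cases (1) holds with $c=1/4$ and $B=C|u|^{-\kappa}$.

**A.4. Detectors at the remaining $u$.** By Property 1, it suffices to verify Condition $S$. Fix $u\ne0$. The smallest or the largest point $a$ of $\mathcal A$ satisfies $a-u\notin\mathcal A$. Apply A.2 at this point, again written as 0, with $r$ so small that $p$ is smooth near $[-u-2r,-u+2r]$.

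Let $g_1=UG_\lambda=\Theta*\varphi$, so that $Tg_1(0)=1$ and $\|\varphi\|_1\le4\lambda$. For $|v|\le r'$, put
$$F(v)=Tg_1(u+v)=\int(\Theta*\varphi)(x)\,p(x-u-v)\,dx .$$
Only the smooth part of $p$ enters this integral, and $\Theta$ is a fixed compactly supported distribution. So $F$ and each of its derivatives are $O(\lambda)$ as $\lambda\to0$.

Put $g_2=(U(G_{r'}F))(\cdot-u)$. Then $\|g_2\|_\infty=O(\lambda)$, and $Tg_2(u+v)=F(v)$ for $|v|\le r'/2$. Thus $T(g_1-g_2)$ vanishes near $u$ and equals $1+O(\lambda)$ at 0. Taking $\lambda$ small proves $S$. □

## APPENDIX B: PROOF OF PROPERTY 3

**B.1. Construction of detectors.** We apply the deconvolution kernel of Stefanski and Carroll (1990) to a compactly supported function built as in Ingham (1934).

Suppose $|\chi(\xi)|\ge e^{-\omega(|\xi|)}$, where $\omega\ge0$ is continuous and nondecreasing and $\int_1^\infty\omega(\xi)\xi^{-2}d\xi<\infty$. Put $\tilde\omega(\xi)=\omega(\xi)+2\log(1+\xi)$. For integers $k>\tilde\omega(1)$, define $\xi_k$ by $\tilde\omega(\xi_k)=k$. Then
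$$\sum_k\xi_k^{-1}\le\int_1^\infty\tilde\omega(\xi)\xi^{-2}d\xi<\infty .$$

Given $u\neq0$, choose an integer $k_0>\tilde\omega(1)$ with $\sum_{k\ge k_0}e/\xi_k\le|u|/8$. Let $\nu$ be the convolution of the uniform laws on $[-e/\xi_k,e/\xi_k]$ for $k\ge k_0$. Each factor of $\hat\nu(\xi)$ with $\xi_k\le|\xi|$ has modulus at most $1/e$, so $|\hat\nu(\xi)|\le e^{k_0-\tilde\omega(|\xi|)}$.

The function $G=\nu*1_{[-|u|/4,|u|/4]}$ equals 1 for $|v|\le|u|/8$ and vanishes for $|v|>3|u|/8$. The real function
$$g(x)=\frac1{2\pi}\int e^{i\xi x}\,\frac{\hat G(\xi)}{\chi(\xi)}\,d\xi$$
satisfies $Tg=G$ and $1\le\|g\|_\infty\le|u|e^{k_0}$. By (1), there is a $(1/8,u^{-2}e^{-2k_0})$-detector at $u$.

Taking $\omega=-\log|\chi|$ proves the first half of (a). Under (10), take $\omega(\xi)=C(1+\xi^\theta)$. Then $\xi_k\ge c'k^{1/\theta}$, so we can choose $k_0\le C|u|^{-\theta/(1-\theta)}$ for $|u|\le5M$. This gives the detectors in (b).

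**B.2. Band-limited approximation.** Let $V$ be an even Schwartz function with $1_{[-1,1]}\le\hat V\le1_{[-2,2]}$. For $\lambda\ge1$, put $p^\lambda=p*\lambda V(\lambda\cdot)$ and $\bar\chi(\lambda)=\sup_{|\xi|\ge\lambda}|\chi(\xi)|$.

Plancherel's identity and $\chi\in L^1$ give $\|p-p^\lambda\|_2^2\le C\bar\chi(\lambda)$. The finite variance gives $\int x^2|p-p^\lambda|\le C$. Splitting the line at $|x|=y$, we obtain
$$\|p-p^\lambda\|_1\le C\inf_{y>0}\{(y\bar\chi(\lambda))^{1/2}+y^{-2}\}\le C\bar\chi(\lambda)^{2/5}. \tag{19}$$

**B.3. The divergent case of (a).** We use the following result.

LEVINSON'S THEOREM [Levinson (1936); see Bhowmik and Ray (2018), Theorem 1.1]. *Let $\omega\ge0$ be nondecreasing, with $\int_1^\infty\omega(\xi)\xi^{-2}d\xi=\infty$. Suppose that $F\in L^1$ satisfies $|\hat F(\xi)|\le Ce^{-\omega(\xi)}$ for $\xi>1$ and vanishes on a nonempty open interval. Then $F=0$.*

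Let $g$ be bounded, with $Tg=0$ on an interval, and put $F=V\cdot Tg$. Replacing $p$ by $p^\lambda$ in $Tg$ changes $F$ by at most $C\|p-p^\lambda\|_1$ in $L^1$. The modified function has its spectrum in $[-2\lambda-2,2\lambda+2]$.

For $\xi>4$, take $\lambda=\xi/4$. Then (19) gives $|\hat F(\xi)|\le C|\chi(\xi/4)|^{2/5}$. If (9) fails, Levinson's theorem applies, with $\omega(\xi)=\xi$ in the case where $\chi$ has compact support. So $F=0$. Since $V$ is entire and nonzero, $Tg\equiv0$. Thus $S$ fails at every $u\ne0$.

**B.4. The bound on $\Gamma$ in (b).** By (10) and (19), $\|p-p^\lambda\|_1\le Ce^{-c'\lambda^\theta}$. A function with spectrum in $[-\lambda,\lambda]$ satisfies Bernstein's inequality $\|F^{(k)}\|_1\le\lambda^k\|F\|_1$. Applying it to each term of
$$p=p^1+\sum_{j\ge0}\big(p^{2^{j+1}}-p^{2^j}\big)$$
gives, for $k\ge1$,
$$\|p^{(k)}\|_1\le C2^k+C\sum_{j\ge0}2^{(j+2)k}e^{-c'2^{j\theta}}\le(Ck^{1/\theta})^k .$$
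By Taylor's formula in $L^1$,
$$\Gamma(u)\le\|p-q_{u,k-1}\|_1\le\frac{|u|^k\|p^{(k)}\|_1}{k!}\le(C|u|k^{(1-\theta)/\theta})^k .\qquad\square$$
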